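# NON-CONVERGENCE OF ALTERNATE MINIMIZATION FOR VARIATIONAL DECONVOLUTION WITH $L^1$ FIDELITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images degraded by blur and impulsive noise can be restored by alternate minimization of an Ambrosio–Tortorelli functional whose $L^1$ fidelity term is smoothed by a parameter $\eta$. Bar, Sochen and Kiryati showed that the steps of this method tend to zero. We show that this cannot be strengthened to convergence of the iterates at $\eta=0$, or to convergence uniform in $\eta>0$. For narrow, smooth, positive, symmetric kernels and suitable small regularization parameters, we construct a Lipschitz image for which the method, started at the image itself, oscillates forever when $\eta=0$. For small $\eta>0$, the oscillation keeps a fixed amplitude for at least $c\eta^{-1/2}$ iterations. Such examples exist for every ellipticity constant $0<o_\epsilon<1/4$. For $o_\epsilon>1/4$, the edge map and the image gradient converge geometrically for all data.

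**Key words.** variational image deconvolution, alternate minimization, non-convergence, lower bounds

**AMS subject classifications.** 49N45, 65K10

**1. Introduction.** Edge-preserving restoration models often have two unknowns: the image and a description of its edges. The cost is convex in each unknown but not in the pair, so it is natural to minimize over them in turn. The cost then decreases, and one can usually deduce that the steps tend to zero. A sequence with vanishing steps may nevertheless wander forever. Can an image make this happen?

Bar, Sochen and Kiryati [4] combined the Ambrosio–Tortorelli regularizer [2] with the $L^1$ fidelity term advocated by Nikolova [10], replacing $|t|$ by $\sqrt{t^2+\eta}$. Their convergence theorem [5, Theorem 1] states that the cost converges and that the steps tend to zero in $H^1$. For the related fracture model, subsequences converge to critical points [9], and the iteration has finite length when the edge map is constrained to decrease [1]. General theorems on convergence of the whole sequence rest on the Kurdyka–Łojasiewicz inequality [3, 7]. On a pixel grid this inequality holds for all data and all $\eta\ge0$, because the functional is semi-algebraic.

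Counterexamples are known when the functional may be designed for the purpose. Bolte and Pauwels [8] constructed a convex function of two variables on which alternate minimization does not converge. Poláčik and Rybakowski [11], and Poláčik and Simondon [12], constructed nonlinearities for which a heat equation has bounded non-convergent solutions. We know of no such example for an Ambrosio–Tortorelli functional.

In this study the integrand is that of [5], and we construct the observed image. We assume a narrow, smooth, positive, symmetric kernel and small parameters, as specified in assumption (A) below. We find one Lipschitz image for which both the restored image and the edge map move by a fixed amount between iterations $N$ and $CN$, whenever $N\sqrt\eta\le c$ (Theorem 1). For the exact $L^1$ fidelity the method therefore does not converge. For small $\eta>0$ it travels a distance of at least $c\log(1/\eta)$. The construction is possible whenever the ellipticity constant lies in $(0,1/4)$, and the number $1/4$ is sharp (Theorem 2).

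**2. Problem Statement.** Let $\Omega=(0,\pi)^d$, $d\ge1$, and let $g:\Omega\to[0,1]$ be the observed image. The blur kernel is $h(x)=r^{-d}h_0(x/r)$. Here $h_0$ is a positive Schwartz function, even in each variable and of integral one, for example a Gaussian. Images are extended to $\mathbb R^d$ by even reflection, so that $u\mapsto h*u$ is self-adjoint on $L^2(\Omega)$ and preserves constants. The functional is

$$
\mathcal F_\eta(u,v)=\int_\Omega\sqrt{(h*u-g)^2+\eta}+\beta\int_\Omega(v^2+o_\epsilon)|\nabla u|^2+\alpha\int_\Omega\Big(\epsilon|\nabla v|^2+\frac{(v-1)^2}{4\epsilon}\Big),\tag{2.1}
$$

with $\alpha,\beta,\epsilon,o_\epsilon>0$ and $\eta\ge0$. Sections 4 and 5 use the following assumption.

**(A)** *The parameters satisfy*

$$
\epsilon\le\tfrac17,\qquad(1+4o_\epsilon)(1+8\epsilon^2)(1+18\epsilon^2)<2,\qquad\alpha/\beta\le\epsilon/3,\tag{2.2}
$$

*and $\beta$ and $r$ are below positive thresholds that depend only on $h_0,\epsilon,o_\epsilon$ and $\alpha/\beta$.*

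The thresholds come from Lemma 1. For any $o_\epsilon<1/4$, the first two inequalities hold for all small $\epsilon$. They also hold whenever $o_\epsilon\le\epsilon\le0.1$.

**3. Iterative Algorithm.** Given $u^0\in H^1(\Omega)$, repeat for $n=0,1,\dots$:

1. Let $v^{n+1}$ minimize $\mathcal F_\eta(u^n,\cdot)$.
2. Let $u^{n+1}$ minimize $\mathcal F_\eta(\cdot,v^{n+1})$.

As in [5, Theorem 1], both minimizations are exact. Put $\Lambda=1/(2\beta)$ and $\nu=\alpha/(4\epsilon\beta)$. Then $\Lambda\mathcal F_\eta=\mathcal J_\eta(u)+G(u,v)$, where $\mathcal J_\eta$ is $\Lambda$ times the fidelity term and

$$
G(u,v)=\frac12\int(v^2+o_\epsilon)|\nabla u|^2+\frac\nu2\int\big(4\epsilon^2|\nabla v|^2+(v-1)^2\big).
$$

The first step is $v^{n+1}=V(u^n)$, where $V(u)\in[0,1]$ solves the Neumann problem

$$
-4\nu\epsilon^2\nabla^2v+(\nu+|\nabla u|^2)v=\nu.\tag{3.1}
$$

We write $R(u)=G(u,V(u))$.

Suppose that $g$ and $u^0$ depend only on the first coordinate. The one-dimensional minimizers, computed with the marginal of $h$, then satisfy the $d$-dimensional optimality conditions. The minimizer in step 1 is unique, and two minimizers in step 2 differ by a constant. It therefore suffices to construct the example for $d=1$, which we assume until Section 6.

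Let $X=H^1(0,\pi)$, an algebra contained in $C^{1/2}$. The operator in (3.1) is invertible from $X$ to $X^*$ and polynomial in $u'\in L^2$. Hence $V$, $R$ and the flux map $\Sigma(u')=(V(u)^2+o_\epsilon)u'$, from $L^2$ to $L^2$, are smooth. Moreover,

$$
R'(u)\phi=\int\Sigma(u')\phi',\qquad R''(u)[\phi,\phi]\le\int(V(u)^2+o_\epsilon)\phi'^2,\tag{3.2}
$$

with equality if $V'(u)\phi=0$. Subtracting two copies of (3.1) and testing with the difference gives

$$
\|V(u)-V(\tilde u)\|_X\le C\|u'^2-\tilde u'^2\|_{X^*}\|V(\tilde u)\|_X.\tag{3.3}
$$

**4. Construction of the Observed Image.** Poláčik and Rybakowski [11] start from an equilibrium with a two-dimensional kernel and shape the nearby dynamics through the nonlinearity. We borrow this plan, but must work through the data. The derivative of the $L^1$ fidelity is determined by the points where $h*u$ crosses $g$. Each crossing acts like a spring, whose force law is the graph of $g$ near that point. We will use six springs to create an arc of critical points, and two more to drive the iterates back and forth along it.

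Let $\mathcal Q$ be a bounded symmetric form on a Hilbert space, and let $s,y,z$ be independent bounded linear functionals. Suppose that $\mathcal Q$ is coercive on $Z=\{s=y=z=0\}$. There are then unique vectors $e_1,e_2,e_3$ that are dual to $s,y,z$ and $\mathcal Q$-orthogonal to $Z$. They depend smoothly on the form and the functionals. We call $\mathcal Q$ *doubly degenerate* if, in addition,

$$
(\mathcal Q[e_i,e_j])_{i,j}=\operatorname{diag}(0,0,\lambda),\qquad\lambda>0.\tag{4.1}
$$

In that case $\mathcal Qe_1=\mathcal Qe_2=0$ and $\mathcal Qe_3=\lambda z$. Also, $\mathcal Q$ is non-negative, and it is coercive on $\{s=y=0\}$.

LEMMA 1. *Under (A) there are a smooth $u_*:[0,\pi]\to(0,1)$, a function $p$ with values $\pm1$ and finitely many jumps $x_i\in(0,\pi)$, and numbers $\kappa_i>0$ with the following properties. Write $\ell_i\phi=(h*\phi)(x_i)$.*

*(a) $R'(u_*)+\Lambda\,h*p=0$, and $0<(h*u_*)'<u_*'$ on $(0,\pi)$.*

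*(b) For three of the jumps, labeled $0,a,b$, the form $\mathcal Q=R''(u_*)+\sum_i\kappa_i\ell_i\otimes\ell_i$ is doubly degenerate on $X$ with respect to $s=\ell_0$, $y=\ell_a$, $z=\ell_a+\ell_b$.*

*(c) For six other jumps, labeled $m=1,\dots,6$, we have $\ell_me_1\ne0$, and the matrices $(\ell_me_i\,\ell_me_j)_{i,j}$ form a basis of the symmetric $3\times3$ matrices.*

*Proof. Step 1: a ramp.* By (2.2) and the intermediate value theorem, there is $\bar v\in(1/2,1)$ such that

$$
4\bar v^2(1-\bar v)=A(1+4\delta)(1+9\delta),\qquad A:=\bar v^2+o_\epsilon,\quad\delta:=4\epsilon^2\bar v.
$$

Let $\bar u$ be linear with slope $\bar w=(\nu(1-\bar v)/\bar v)^{1/2}$. Then $V(\bar u)=\bar v$, and $\pi\bar w<1$ because $\nu\le1/12$. Linearizing (3.1) shows that $\Sigma'(\bar w)$ multiplies $\cos jx$ by

$$
A-\frac{4\bar v^2(1-\bar v)}{1+\delta j^2}=A\delta\,\frac{j^2-13-36\delta}{1+\delta j^2}.
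$$

Since $0<36\delta<3$, the operator $\Sigma'(\bar w)$ is invertible on $L^2$.

Put $\bar\kappa=36A\delta$. On $H^1_0$, the form $\bar{\mathcal Q}=R''(\bar u)+\bar\kappa\int\phi^2$ is diagonal in the basis $\sin jx$, with eigenvalues

$$
A\delta\,\frac{(j^2-4)(j^2-9)}{1+\delta j^2},\qquad j\ge1.
$$

It is therefore doubly degenerate for $s=\phi(\pi/2)$, $y=\phi(\pi/3)$ and $z=\phi(\pi/3)+\phi(2\pi/3)$. Here $e_1=-\sin3x$ and $e_2=(2/\sqrt3)\sin2x$. The equation $\bar{\mathcal Q}e_3=\lambda z$ shows that $e_3'$ is continuous except for nonzero jumps at $\pi/3$ and $2\pi/3$.

The six products $e_ie_j$ are linearly independent. Indeed, suppose that $q(e_1,e_2,e_3)\equiv0$ for a quadratic form $q$. The two jumps force $\partial_3q(0,1,0)=\partial_3q(0,-1,1)=0$, which removes the terms $e_2e_3$ and $e_3^2$. The product $e_1e_3$ is not smooth at the simple zero $\pi/3$ of $e_1$, so it is absent too. The remaining coefficients vanish because $e_1/e_2$ is not constant.

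We can thus fix six points of $(0,\pi)\setminus\{\pi/3,\pi/2,2\pi/3\}$ at which the matrices $(e_ie_j)$ form a basis. At these points $e_1\ne0$.

*Step 2: perturbation.* Let $\mathcal P$ be the span of the six products. Add $\int\chi\phi^2$, with $\chi\in\mathcal P$, to the form. The derivative of the matrix in (4.1) is the map $\chi\mapsto(\int\chi e_ie_j)$, an isomorphism onto the symmetric matrices.

Now perturb this affine family of forms, and the three functionals, slightly in norm. By the implicit function theorem, a small $\chi$ restores double degeneracy. The vectors $e_j$ change little and the derivative remains an isomorphism, so the argument can be repeated. We use it twice.

First, write $\phi\in X$ as $\phi_0+t\phi_1$, with $\phi_0\in H^1_0$ and $\phi_1$ affine. As a form in $(\phi_0,\phi_1)$,

$$
R''(\bar u)[\phi,\phi]+\int(\bar\kappa+\chi)\phi^2+t^{-2}\big(\phi(0)^2+\phi(\pi)^2\big)
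$$

converges in norm, as $t\to0$, to $\bar{\mathcal Q}[\phi_0,\phi_0]+\int\chi\phi_0^2+\phi_1(0)^2+\phi_1(\pi)^2$. The functionals converge as well. Fixing a small $t$, we obtain a positive measure $\mathsf m\ge\frac12\bar\kappa\,dx$ for which $R''(\bar u)+\int\phi^2d\mathsf m$ is doubly degenerate on $X$.

Second, suppose that $\|u_*'-\bar w\|_{L^2}$ and $r$ are small and that the points $x_i$ are sufficiently dense. Partition $[0,\pi]$ into short intervals $J_i\ni x_i$ and put $\kappa_i=\mathsf m(J_i)+\int_{J_i}\chi$. Give the labels $0,a,b,1,\dots,6$ to points $x_i$ near the nine points used in Step 1. Since

$$
|(h*\phi)(x)-\phi(x')|\le C(r+|x-x'|)^{1/2}\|\phi\|_X,
$$

this is again a small perturbation. A small $\chi$ gives (b), (c) and $\kappa_i>0$.

*Step 3: the state.* The map $\Sigma$ is a diffeomorphism on a small $L^2$ neighborhood of $\bar w$. Bootstrapping between (3.1) and $w=\Sigma/(V^2+o_\epsilon)$ shows that $\Sigma$ and $\Sigma^{-1}$ preserve smooth odd $2\pi$-periodic functions, continuously in $C^\infty$. For such functions, the property "$f\ge c\sin x$ on $[0,\pi]$ for some $c>0$" is open in $C^1$. Denote it by $f\succ0$.

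Choose such a function $w_0$, close to $\bar w$ in $L^2$, with $-w_0''\succ0$ and hence $w_0\succ0$. A mollified trapezoidal wave plus a small multiple of $\sin x$ will do. By truncating a Fourier series, we may assume that $\Sigma(w_0)$ is a trigonometric polynomial.

As $r\to0$, the function $r^{-2}(w_0-h*w_0)$ tends in $C^1$ to a positive multiple of $-w_0''$. Thus, for small $r$,

$$
h*w_0\succ0,\qquad w_0-h*w_0\succ0,\qquad\Sigma(w_0)=h*\sigma_r.
$$

Here $\sigma_r$ is an odd trigonometric polynomial with $|\sigma_r'|\le\Lambda_0$, and $\Lambda_0$ is independent of $r$.

For $\Lambda>\Lambda_0$, approximate $\sigma_r$ uniformly by odd periodic zigzags $\sigma$ with slopes $\pm\Lambda$ and increasingly dense corners. Set $p=\sigma'/\Lambda$ and $u_*'=\Sigma^{-1}(h*\sigma)$. The equation in (a) follows from (3.2). The inequalities hold for a fine zigzag, because $u_*'\to w_0$ in $C^\infty$. Since $\pi\bar w<1$, we can choose the additive constant so that $0<u_*<1$. □

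We next describe the springs. Put

$$
X_i(f)=x_i-\frac{p(x_i+)f}{2\Lambda},\qquad L_i(f)\phi=\int_0^f(h*\phi)(X_i(f'))\,df'.
$$

Then $L_i:\mathbb R\to X^*$ is smooth, $L_i(0)=0$ and $L_i'(0)=\ell_i$. A *law* is an increasing bi-Lipschitz function $F_i$, defined near $0$, with $F_i(0)=0$. For small $\phi$, the contraction principle gives a unique solution $f_i$ of

$$
f_i=F_i(t_i),\qquad t_i=L_i'(f_i)\phi.\tag{4.2}
$$

Set $S_i(\phi)=L_i(f_i)$. This is the derivative of $\max_f\{L_i(f)\phi-\int_0^fF_i^{-1}\}$. Hence the laws define, up to a constant, a function $E$ near $0\in X$ with

$$
E'(\phi)=R'(u_*+\phi)-R'(u_*)+\sum_iS_i(\phi).\tag{4.3}
$$

Lemma 4 will supply an image for which $E(\phi)=(\mathcal J_0+R)(u_*+\phi)$. Let $\Gamma(\phi)$ denote the right side of (4.3) without the terms $i=a,b$.

LEMMA 2. *There are smooth laws $F_i$, $i\ne a,b$, with $F_i'(0)=\kappa_i$, and a smooth curve $\gamma(s)\in se_1+Z$ through $0$, such that $\Gamma(\gamma(s))=0$. They can be chosen so that the following holds. For small real parameters $(s,y,z,P)$, the system*

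$$
\Gamma(\phi)+L_a(f_a)+L_b(f_b)=T\ell_0+P\ell_a,\qquad\phi\in se_1+ye_2+ze_3+Z,\tag{4.4}
$$

*has a unique small solution $(\phi,f_a,f_b,T)$, smooth in the parameters. With $t_i=L_i'(f_i)\phi$:*

*(a) To first order at the origin, $\phi=se_1+ye_2+ze_3$ and*

$$
t_a=y,\quad t_b=z-y,\quad f_a-\kappa_at_a=P-\lambda z,\quad f_b-\kappa_bt_b=-\lambda z.
$$

*(b) On the axis $y=z=P=0$, the functions $f_a,f_b,t_a,t_b,T$ and the first derivatives of $T$ vanish.*

*(c) $T(0,y,z,0)=yz+O(|y|^3+|z|^3)$.*

*Proof.* For any smooth laws with these slopes,

$$
\Gamma'(0)=\mathcal Q-\kappa_a\ell_a\otimes\ell_a-\kappa_b\ell_b\otimes\ell_b.
$$

This form is coercive on $Z$, and $\ell_0,\ell_a,\ell_b$ are a basis of the annihilator of $Z$. The implicit function theorem therefore solves (4.4), and (4.1) gives (a).

Start with $F_m(t)=\kappa_mt+c_mt^2/2$ for $m=1,\dots,6$, and with linear laws at the other jumps. The trilinear form $\Gamma''(0)$ is symmetric, and

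$$
\Theta_{ij}:=\Gamma''(0)[e_1,e_i,e_j]=\Theta^0_{ij}+\sum_{m=1}^6c_m\,\ell_me_1\,\ell_me_i\,\ell_me_j,
$$

where $\Theta^0$ is independent of the $c_m$. By Lemma 1(c), we may prescribe the symmetric matrix $\Theta$ freely. Testing (4.4) with $e_1$ at $s=P=0$ gives

$$
2T=\Theta_{22}y^2+2\Theta_{23}yz+\Theta_{33}z^2+\sum_{i=a,b}f_i^2L_i''(0)e_1+O(|y|^3+|z|^3).
$$

By (a), the quadratic part of the sum is independent of the $c_m$. Choose $\Theta_{22},\Theta_{23},\Theta_{33}$ so that (c) holds, and take $\Theta_{1j}=0$ for all $j$.

We now correct the laws at third order. By Lemma 1(c), three of the $\ell_m$, say $\ell_1,\ell_2,\ell_3$, are independent on $\operatorname{span}(e_1,e_2,e_3)$. Temporarily add constants $\chi_m$ to these three laws. The derivative of $\Gamma$ with respect to $(\psi,\chi)\in Z\times\mathbb R^3$ is $\mathcal Q\psi+\sum\chi_m\ell_m$, an isomorphism onto $X^*$. Hence $\Gamma=0$ has a smooth solution $\gamma(s)\in se_1+Z$, $\chi=\chi(s)$.

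Because $\Theta_{1j}=0$, the equation $\mathcal Q\psi=-\frac12\Gamma''(0)[e_1,e_1,\cdot]$ has a solution $\psi\in Z$. The pair $(se_1+s^2\psi,\,0)$ solves $\Gamma=0$ up to $O(s^3)$, so $\chi(s)=O(s^3)$.

Along the curve, $t_m=s\,\ell_me_1+O(s^2)$ is a local coordinate. We may thus regard $\chi_m$ as a smooth function of $t_m$, of order $t_m^3$, and add this function to $F_m$. The corrected laws satisfy $\Gamma(\gamma(s))=0$, and (a) and (c) are unchanged.

On the axis, the solution of (4.4) is $(\gamma(s),0,0,0)$. Differentiate (4.4) there and test with $\gamma'(s)$. The symmetric form $\Gamma'(\gamma)$ annihilates $\gamma'$, while $\ell_a\gamma'=\ell_b\gamma'=0$ and $\ell_0\gamma'=1$. This gives $dT=0$ and proves (b). □

The last two laws will oscillate in $\log|t|$. Define

$$
\omega(\tau)=\cos\pi\tau-\frac3\pi\sin\pi\tau,\qquad\omega_1=2\omega+\omega'.
$$

Then $|\omega_1|\le6$, and $\omega(k)=-\omega_1(k)=(-1)^k$ at integers $k$. Let $\theta=10^{-4}$. Fix a smooth 1-periodic function $B$ with values in $[-2,32]$, equal to $-2$ within distance $\theta/2$ of $\mathbb Z$ and to $32$ at distance at least $\theta$.

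Two small numbers remain to be chosen: first $\mu$, and then

$$
\rho=\mu^{-1}e^{1/2-k_0}\le\mu,\qquad k_0\text{ a large even integer}.
$$

Constants $c,C$ and $O(\cdot)$ are independent of $\mu,\rho,\eta$. The symbol $o(\cdot)$ refers to $\rho\to0$ with $\mu$ fixed. We write $\tau=\log y$ and

$$
\Pi=\{(s,y):|s|\le5\rho,\ 0<y\le2\mu\rho\}.
$$

LEMMA 3. *There are laws $F_a,F_b$, defined for $|t|\le\mu/2$ and satisfying $|F_i'-\kappa_i|\le C\mu$, and a smooth map $\Phi:\Pi\to X$ with $\ell_0\Phi=s$ and $\ell_a\Phi=y$, such that $W=E\circ\Phi$ satisfies*

$$
\Phi=se_1+ye_2+\mu y\,\omega(\tau)e_3+O(\rho^2),\qquad E'(\Phi)=W_s\ell_0+W_y\ell_a,\tag{4.5}
$$

$$
W_s=\mu y^2\big(\omega(\tau)+o(1)\big),\qquad W_y=\mu\rho y\Big(B(\tau)+\frac s\rho\,\omega_1(\tau)+o(1)\Big),\tag{4.6}
$$

*uniformly on $\Pi$. Moreover, $\Phi(s,y)=\gamma(s)+O(y)$, the Hessian of $W$ is $O(\rho)$, and*

$$
\tfrac12\mu y^2\le|\nabla W|\le C\rho y.\tag{4.7}
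$$

*Proof.* Evaluate the functions of Lemma 2 along the curve

$$
s=0,\qquad z=\mu y\,\omega(\tau),\qquad P=\mu\rho yB(\tau),\qquad0<y\le\mu.\tag{4.8}
$$

By Lemma 2(a), their derivatives in $y$ satisfy

$$
t_a'=1+O(\mu),\qquad t_b'=-1+O(\mu),\qquad f_i'-\kappa_it_i'=O(\mu).
$$

Their $j$th derivatives are $O(y^{1-j})$. Define $F_i$ by $F_i(t_i(y))=f_i(y)$ and extend it as an odd function. Then $|F_i'-\kappa_i|\le C\mu$ and $|F_i^{(j)}(t)|\le C_j|t|^{1-j}$.

For general $s$, put $z=y\hat z$ and $P=y\hat P$. By Lemma 2(b), the quotients $f_i/y$, $t_i/y$ and $T/y^2$ are smooth functions of $(s,y,\hat z,\hat P)$, including at $y=0$. Also, $|t_i/y|$ is close to one. The left sides of

$$
y^{-1}\big(f_i-F_i(t_i)\big)=0,\qquad i=a,b,
$$

therefore have uniformly bounded derivatives of each order in $(s,\tau,\hat z,\hat P)$. These equations hold on (4.8). There, their Jacobian in $(\hat z,\hat P)$ is

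$$
\begin{pmatrix}-\lambda&1\\-\lambda&0\end{pmatrix}+O(\mu).
$$

The implicit function theorem gives solutions $\hat z(s,\tau),\hat P(s,\tau)$ on an $s$-interval independent of $\tau$ and $\rho$. These functions and $\hat T(s,\tau)=T/y^2$ have uniformly bounded derivatives.

Let $\Phi$ be the corresponding $\phi$. Then $\Phi=\gamma(s)+O(y)$, and $E'(\Phi)=T\ell_0+P\ell_a$ by (4.2)–(4.4). Together with Lemma 2(a), this gives (4.5), with $W_s=y^2\hat T$ and $W_y=y\hat P$. Equality of the mixed derivatives of $W$ reads

$$
\partial_s\hat P=2\hat T+\partial_\tau\hat T.
$$

At $s=0$, Lemma 2(c) gives $T/y^2=\hat z+yA_1+\hat PA_2$ with smooth functions $A_1,A_2$. Thus $\hat T(0,\tau)-\mu\omega(\tau)$ and its $\tau$-derivative are $O(\rho)$ on $\Pi$. Taylor expansion in $s$ yields

$$
\hat T=\mu\omega+O(\rho),\qquad\hat P=\mu\rho B+\mu s\,\omega_1+O(\rho^2),
$$

which is (4.6). Furthermore, $W_{ss}=O(y^2)$, $W_{sy}=O(y)$ and $W_{yy}=\hat P+\partial_\tau\hat P=O(\rho)$.

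Finally, (4.7) follows from (4.6). For the lower bound, use $W_s$ when $\operatorname{dist}(\tau,\mathbb Z)\le\theta$, and $W_y\ge\mu\rho y$ otherwise. □

The function $W$ acts as a ratchet. Near each level $y=e^{-k}$, descent in $y$ is blocked until $s$ has moved far enough to one side. The slope $W_s$ drives $s$ to that side, and the side alternates with $k$.

From now on, equip $X$ with the equivalent Hilbert norm

$$
\|\phi\|^2=\int(V(u_*)^2+o_\epsilon)\phi'^2+\sum_i\kappa_i(\ell_i\phi)^2,
$$

and identify $X^*$ with $X$. By (3.2), $0\le\mathcal Q\le I$.

Fix $C_0$ so that the ball $\mathcal U=\{\|\phi\|\le C_0\rho\}$ satisfies $\Phi(\Pi)\subset\frac12\mathcal U$. Fix $C_1$ so that $|h*\phi|\le C_1\rho/2$ on $\mathcal U$. It follows from (4.2) that

$$
S_i-\kappa_i\ell_i\otimes\ell_i\ \text{ and }\ \nabla E-\mathcal Q\ \text{ have Lipschitz constants }O(\mu)\text{ on }\mathcal U.\tag{4.9}
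$$

Let $\phi^\circ=\Phi(2\rho,\mu\rho)$. We now realize the laws by an image which, used as the initial guess, sends the iteration close to $u_*+\phi^\circ$.

LEMMA 4. *There is a Lipschitz image $g:[0,\pi]\to[0,1]$ such that:*

*(a) $E(\phi)=(\mathcal J_0+R)(u_*+\phi)$ on $\mathcal U$, up to a constant.*

*(b) $\|\mathcal J_\eta'-\mathcal J_0'\|\le C\sqrt\eta$ on $u_*+\mathcal U$ for $\eta\le\rho^4$.*

*(c) $\|V(g)-V(u_*+\phi^\circ)\|=o(\rho)$.*

*Proof.* Define $\zeta$ in a window around each $x_i$ by

$$
\zeta\big(X_i(F_i(t))\big)=t,\qquad|t|\le2C_1\rho,
$$

and put $\zeta=-2C_1\rho\,p$ elsewhere. The windows have length $O(\rho)$. The function $g_1=h*u_*+\zeta$ is Lipschitz, uniformly in $\rho$. We will take $g=g_1$ in the windows and $|g-g_1|\le C_1\rho$ outside them. For small $\rho$, this ensures $0\le g\le1$.

Let $\phi\in\mathcal U$. Outside the windows, the residual $h*(u_*+\phi)-g$ has sign $p$ and modulus at least $C_1\rho/2$. In window $i$ it is monotone, with slope bounded away from zero, and by (4.2) it vanishes at $X_i(f_i)$. Its sign therefore differs from $p$ exactly between $x_i$ and $X_i(f_i)$. Consequently,

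$$
\mathcal J_0'(u_*+\phi)=\Lambda\,h*p+\sum_iS_i(\phi),
$$

and Lemma 1(a) gives (a). For (b), note that $\int_{\mathbb R}(1-|t|/\sqrt{t^2+\eta})\,dt=2\sqrt\eta$. The windows thus contribute $O(\sqrt\eta)$, and the rest contributes $O(\eta/\rho^2)$.

It remains to arrange (c). By (4.5), $\phi^\circ=\rho\psi+O(\rho^2)$, where $\psi$ is independent of the even integer $k_0$. Choose a smooth $\tilde\psi$ close to $\psi$ in $X$, with $\tilde\psi'$ compactly supported in $(0,\pi)$. Put $q=(u_*'+\rho\tilde\psi')^2$, and let $M_i=O(\rho)$ be the integral of $g_1'^2-q$ over window $i$.

Define $\tilde q$ by subtracting $M_i\rho^{-1/2}$ from $q$ on an interval of length $\rho^{1/2}$ adjacent to window $i$. The strict inequalities in Lemma 1(a) imply that $\tilde q\ge g_1'^2$ outside the windows, once $\rho$ is small.

Divide the complement of the windows into short intervals. On each one, let $g'$ be first $\sqrt{\tilde q}$ and then $-\sqrt{\tilde q}$, switching so that $g=g_1$ at both endpoints. For a fine division, $|g-g_1|\le C_1\rho$.

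The function $g'^2-q$ is supported in a fixed number of intervals of length $O(\rho^{1/2})$. On each it has integral zero and $L^1$ norm $O(\rho)$. Since $X\subset C^{1/2}$, its norm in $X^*$ is $O(\rho^{5/4})$. By (3.3), the left side of (c) is at most $C\rho\|\psi-\tilde\psi\|+O(\rho^{5/4})$. Letting $\tilde\psi\to\psi$ sufficiently slowly as $\rho\to0$ proves (c). □

**5. Non-Convergence of the Alternate Minimization Scheme.** We first show that the algorithm follows a gradient descent for $W$. We then track that descent through the ratchet. Throughout, $g$ is the image of Lemma 4.

LEMMA 5. *Let $\phi\in\frac34\mathcal U$, $v\in X$ and $\eta\le\rho^4$. Put $\sigma=\|v-V(u_*+\phi)\|+\sqrt\eta$. If $\|\nabla E(\phi)\|+\sigma\le c\rho$, then $\mathcal F_\eta(\cdot,v)$ has a unique minimizer $u_*+\phi^+$. It satisfies $\phi^+\in\mathcal U$ and*

$$
\phi^+-\phi=-\nabla E(\phi)+O\big(\mu\|\nabla E(\phi)\|+\sigma\big).\tag{5.1}
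$$

*Proof.* Consider the convex function $\psi\mapsto\Lambda\mathcal F_\eta(u_*+\psi,v)$. By Lemma 4, (4.9) and the definition of the norm, its gradient at $\psi\in\mathcal U$ is

$$
\nabla E(\phi)+(\psi-\phi)+O(\mu\|\psi-\phi\|+\sigma).
$$

This vector points outward on the sphere $\|\psi-\phi\|=C_0\rho/4$. A minimizer over the enclosed ball is therefore interior, and hence global. Its gradient vanishes, which gives (5.1).

For $\eta>0$ the function is strictly convex. For $\eta=0$ its gradient is strictly monotone on $\mathcal U$, by (4.9). In both cases the minimizer is unique. □

Suppose now that

$$
\|V(u^0)-V(g)\|\le\rho^2,\qquad\sqrt\eta\le\mu^2e^{-2K}\tag{5.2}
$$

for some integer $K\ge k_0$. Write

$$
\phi_n=u^n-u_*,\qquad\xi_n=(s_n,y_n)=(\ell_0\phi_n,\ell_a\phi_n),\qquad\Pi_K=\Pi\cap\{y\ge e^{-K-1}\}.
$$

Let $M$ be the inverse of the Gram matrix of $e_1,e_2$.

LEMMA 6. *There is an index $\bar n$, bounded independently of $K,\eta,u^0$, with $\xi_{\bar n}=(2\rho,\mu\rho)+o(\rho)$. For $n\ge\bar n$, as long as $\xi_n$ remains in $\Pi_K$,*

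$$
\xi_{n+1}-\xi_n=-M\nabla W(\xi_n)+O\big(\sqrt\mu\,|\nabla W(\xi_n)|\big),\tag{5.3}
$$

$$
\|\phi_n-\Phi(\xi_n)\|+\|\phi_{n+1}-\phi_n\|\le C|\nabla W(\xi_n)|.\tag{5.4}
$$

*All minimizers up to that time are unique.*

*Proof.* Let $D_n=\nabla E(\phi_n)$. Suppose that $\phi_n\in\mathcal U$ and $\xi_n\in\Pi_K$, and put $\chi=\phi_n-\Phi(\xi_n)$. By (4.9),

$$
D_n=\nabla E(\Phi(\xi_n))+\mathcal Q\chi+O(\mu\|\chi\|).
$$

The vector $\chi$ lies in $\{s=y=0\}$. On this space $\mathcal Q$ is coercive and, by (4.5), $E'(\Phi)$ vanishes. Testing with $\chi$, and then with $e_1,e_2$, gives

$$
\|\chi\|\le C\|D_n\|,\qquad(D_n,e_j)=\partial_jW(\xi_n)+O(\mu\|D_n\|),\quad j=1,2.\tag{5.5}
$$

In particular, (4.7) and (5.2) imply $\sqrt\eta\le C\mu\|D_n\|$. Whenever Lemma 5 applies at $\phi_n$, we obtain

$$
\phi_{n+1}-\phi_n=-D_n+O(\mu\|D_n\|),\qquad D_{n+1}=(I-\mathcal Q)D_n+O(\mu\|D_n\|).\tag{5.6}
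$$

Let $\perp$ denote the component orthogonal to $e_1,e_2$. The operator $I-\mathcal Q$ fixes $e_1,e_2$ and has norm at most $1-\lambda_0<1$ on their orthogonal complement. Thus

$$
\|D_{n+1}^\perp\|\le(1-\lambda_0)\|D_n^\perp\|+C\mu\|D_n\|.
$$

Consider the cone $\|D^\perp\|\le\sqrt\mu\,\|D\|$, with $\mu$ small. If $D_n$ is in the cone, then $\|D_{n+1}\|\ge(1-C\mu)\|D_n\|$, so $D_{n+1}$ is in the cone too. If $D_n$ is outside it, then

$$
\|D_{n+1}^\perp\|\le(1-\lambda_0/2)\|D_n^\perp\|,\qquad\|D_n\|\le\mu^{-1/2}\|D_n^\perp\|.
$$

For the first step, apply Lemma 5 with $\phi=\phi^\circ$ and $v=V(u^0)$. Since $\nabla E(\phi^\circ)=O(\rho^2)$, Lemma 4(c) gives $\phi_1=\phi^\circ+o(\rho)$ and $D_1=o(\rho)$.

Until the cone is reached, the steps obey a geometric bound with sum $o(\rho)$, so Lemma 5 continues to apply. During this time, (4.7) and (5.5) give $\|D_n\|\ge c\mu^3\rho^2$. The cone is therefore reached at an index $\bar n$ bounded in terms of $\mu$ and $\rho$.

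In the cone, (5.5) yields

$$
D_n=\sum_{j=1}^2(M\nabla W(\xi_n))_je_j+O(\sqrt\mu\,|\nabla W(\xi_n)|).
$$

Hence $D_n=O(\rho^2)$, and $\phi_n\in\frac34\mathcal U$ by (5.5). Lemma 5 applies again, and (5.3) and (5.4) follow from (5.5) and (5.6) by induction. □

Set $n_{k_0}=\bar n$. For $k>k_0$, let $n_k$ be the first later index at which $\log y_n\le1/2-k$.

LEMMA 7. *The indices $n_{k_0},\dots,n_{K+1}$ are finite, and $\xi_n\in\Pi_K$ for $\bar n\le n\le n_{K+1}$. For $k_0<k\le K+1$,*

$$
\rho/2\le(-1)^ks_{n_k}\le4\rho,\qquad c'e^{2k}\le n_k\le C'e^{2k},\tag{5.7}
$$

*where $c',C'>0$ may depend on $\mu,\rho$ but not on $K,\eta,u^0$.*

*Proof.* By (4.7) and (5.3), one step changes $\tau$ and $s/\rho$ by $o(1)$. Since the Hessian of $W$ is $O(\rho)$, steps within $\Pi$ satisfy

$$
W(\xi_{n+1})\le W(\xi_n)-c|\nabla W(\xi_n)|^2.\tag{5.8}
$$

Call a step *fast* if $|W_y|\ge\mu\rho y/2$ at its starting point. There $|W_s|\le C\mu|W_y|$. By (5.3), $y$ then moves against the sign of $W_y$, and $|s_{n+1}-s_n|\le C|y_{n+1}-y_n|$. A run of consecutive fast downward steps thus changes $s/\rho$ by at most $C\mu\le0.1$. By (4.6), every step from a point with $\operatorname{dist}(\tau,\mathbb Z)\ge\theta$ is fast and downward.

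We argue by induction on $k\le K$. Put $\hat s=(-1)^ks/\rho$, and suppose that $\hat s\in[1/2,4]$ at time $n_k$, as is true for $k=k_0$. In the strip $|\tau+k|\le2\theta$, formula (4.6) and the choice of $\theta$ give

$$
\Big|\frac{W_y}{\mu\rho y}-\big(B(\tau)-\hat s\big)\Big|\le0.1,\qquad\Big|\frac{W(s,y)-W(0,e^{-k})}{\mu\rho e^{-2k}}-\hat s\Big|\le0.05.\tag{5.9}
$$

Fast downward steps bring the sequence into this strip with $\hat s\in[0.4,4.1]$. It cannot leave through the top, where the steps are downward.

By (5.8) and the second inequality in (5.9), $\hat s$ cannot increase by more than $0.1$ between any two times in the strip. By the first inequality, every step with $\hat s\le-3$ is fast and downward. Hence $-3.2\le\hat s\le4.2$ in the strip, and the sequence stays in $\Pi_K$.

Each step lowers $W$ by at least $c\mu^2e^{-4k}$, so the sequence eventually leaves through the bottom. To do so, it must make a downward step from a point with $|\tau+k|\le\theta/2$, where $B=-2$. At that point $\hat s<-1$, since otherwise (5.9) would make the step fast and upward. Therefore $\hat s\le-0.9$ at all later times in the strip.

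A final run of fast downward steps gives $\hat s\in[-3.3,-0.8]$ at time $n_{k+1}$. This completes the induction.

Between $n_k$ and $n_{k+1}$, the function $W$ decreases by at most $C\rho e^{-2k}$, by (4.6). The lower bound on its decrease per step gives $n_{k+1}-n_k\le C\rho\mu^{-2}e^{2k}$. On the other hand, the Cauchy–Schwarz inequality and (5.8) give

$$
\rho^2\le|s_{n_{k+1}}-s_{n_k}|^2\le C(n_{k+1}-n_k)\,\rho e^{-2k}.
$$

These two estimates imply the bounds on $n_k$. □

We can now state the main result, in any dimension $d\ge1$.

THEOREM 1. *Assume (A). There are a Lipschitz image $g:\Omega\to[0,1]$ and constants $c_*,C_*>0$, all independent of $\eta$, for which the algorithm started at $u^0=g$ has the following properties.*

*(i) If $\eta\ge0$, $N\ge1$ and $N\sqrt\eta\le c_*$, there are $m,n\in[N,C_*N]$ such that*

$$
\|u^m-u^n\|_{L^1}\ge c_*,\qquad\|v^{m+1}-v^{n+1}\|_{L^1}\ge c_*.
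$$

*(ii) If $\eta=0$, the iterates are uniquely determined and bounded in $H^1$, and*

$$
\|u^{n+1}-u^n\|_{H^1}+\|v^{n+1}-v^n\|_{H^1}\to0.
$$

*Neither $(u^n)$ nor $(v^n)$ converges in $L^1$. The limit points of $(u^n)$ form a nondegenerate arc of critical points of $\mathcal J_0+R$.*

*The image depends only on the first coordinate. The same conclusions hold for every $u^0$ that depends only on that coordinate and is sufficiently close to $g$ in $H^1$.*

*Proof.* By Section 3 we may take $d=1$. The first condition in (5.2) holds on an $H^1$ neighborhood of $g$.

Given $N$, let $K$ be the least integer above $k_0$ with $c'e^{2K}\ge N$. For small $c_*$, the second condition in (5.2) follows from $N\sqrt\eta\le c_*$. By Lemma 7, the indices $n=n_K$ and $m=n_{K+1}$ lie in $[N,C_*N]$, and $|s_m-s_n|\ge\rho$. By (4.5) and (5.4),

$$
\begin{aligned}
u^m-u^n&=(s_m-s_n)e_1+O(\mu\rho),\\
v^{m+1}-v^{n+1}&=(s_m-s_n)V'(u_*)e_1+O(\mu\rho).
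\end{aligned}
$$

Here $V'(u_*)e_1\ne0$, since otherwise (3.2) would give $\mathcal Q[e_1,e_1]=\|e_1\|^2>0$. For small $\mu$, this proves (i).

If $\eta=0$, then $K$ is arbitrary, and (i) excludes convergence. Lemmas 6 and 7 give uniqueness, boundedness and $y_n\to0$. By (4.7) and (5.4), the steps tend to zero and $\phi_n-\gamma(s_n)\to0$. The limit points of $s_n$ therefore form an interval, which contains $[-\rho/2,\rho/2]$. Finally, $E'(\gamma(s))=0$ by Lemma 2. □

COROLLARY 1. *For this image and all small $\eta>0$,*

$$
\sum_n\|u^{n+1}-u^n\|_{L^1}\ge c''\log(1/\eta),
$$

*with $c''>0$ independent of $\eta$. The same holds for $(v^n)$.*

*Proof.* Apply Theorem 1(i) to disjoint intervals $[N,C_*N]$ with geometrically increasing $N\le c_*\eta^{-1/2}$. □

**6. Convergence Above the Threshold.** We now show that the value $1/4$ cannot be increased. In this section (A) is dropped, and $d$ and $g$ are arbitrary. We use the convexity of the Dirichlet integral in the square of a function, a device familiar from [6].

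LEMMA 8. *For $o_\epsilon=1/4$, the functional $R$ is convex on $H^1(\Omega)$.*

*Proof.* Given $u_0,u_1$, put $u_t=(1-t)u_0+tu_1$ and $v_j=V(u_j)$ for $j=0,1$. Define $v_t\in[0,1]$ by

$$
(1-v_t)^2=(1-t)(1-v_0)^2+t(1-v_1)^2.
$$

The Cauchy–Schwarz inequality gives $|\nabla v_t|^2\le(1-t)|\nabla v_0|^2+t|\nabla v_1|^2$.

Regard $f=1/(v^2+1/4)$ as a function of $q=(1-v)^2$. Then

$$
f'(q)=\frac{v}{(1-v)(v^2+1/4)^2},\qquad\frac d{dv}\log f'(q)=\frac{(v-1/2)^2(4v+1)}{v(1-v)(v^2+1/4)}\ge0.
$$

Since $v$ decreases with $q$, the function $f$ is concave. Hence $|\nabla u|^2/f(q)$ is jointly convex in $(\nabla u,q)$. It follows that

$$
R(u_t)\le G(u_t,v_t)\le(1-t)R(u_0)+tR(u_1).\qquad\square
$$

THEOREM 2. *Let $o_\epsilon>1/4$. For every image $g$, every $\eta\ge0$ and every $u^0\in H^1(\Omega)$,*

$$
\|\nabla(u^{n+1}-u^n)\|_{L^2}^2+\|v^{n+2}-v^{n+1}\|_{H^1}^2\le C\,\mathcal F_\eta(u^0,v^1)\Big(\frac{1+o_\epsilon}{3/4+2o_\epsilon}\Big)^n,
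$$

*where $C$ depends only on $\alpha,\beta,\epsilon$. In particular, $\nabla u^n$ and $v^n$ converge geometrically, with a ratio independent of $\eta$.*

*Proof.* Put $\mathcal E=\mathcal J_\eta+R$, $m=o_\epsilon-1/4$ and $L=1+o_\epsilon$. By Lemma 8, $\mathcal E-\frac m2\|\nabla u\|_{L^2}^2$ is convex.

The quadratic $G(\cdot,v^{n+1})$ touches the convex function $R$ from above at $u^n$. Its tangent there thus lies below $R$. Consequently, for every $u$,

$$
\mathcal E(u^{n+1})\le\mathcal J_\eta(u)+G(u,v^{n+1})\le\mathcal E(u)+\frac L2\|\nabla(u-u^n)\|_{L^2}^2.
$$

Take $u=(1-t)u^n+tw$ with $t=m/(m+L)$. Strong convexity cancels the last term. Taking the infimum over $w$ gives

$$
\mathcal E(u^{n+1})-\inf\mathcal E\le\frac L{m+L}\big(\mathcal E(u^n)-\inf\mathcal E\big).
$$

Finally, strong convexity of the two subproblems gives

$$
\frac{o_\epsilon}2\|\nabla(u^{n+1}-u^n)\|_{L^2}^2+\frac\nu2\min(1,4\epsilon^2)\|v^{n+2}-v^{n+1}\|_{H^1}^2\le\mathcal E(u^n)-\mathcal E(u^{n+1}),
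$$

and the assertion follows. □

**7. Summary.** The vanishing of the steps established in [5] cannot be upgraded to convergence of the iterates uniformly in the smoothing parameter. Under assumption (A), a single Lipschitz image makes alternate minimization oscillate forever for the exact $L^1$ fidelity, and for at least $c\eta^{-1/2}$ iterations for the smoothed one. Such examples exist for every $0<o_\epsilon<1/4$ and for no $o_\epsilon>1/4$.

The amplitude of the oscillation is independent of $\eta$, but the construction makes it small. We do not claim divergence for any fixed $\eta>0$. The case $o_\epsilon=1/4$, and the regime $\epsilon\to0$ with $\alpha,\beta$ fixed, are not covered.
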